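# The largest spectral norm of a perceptron and its relation to variation with respect to half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the absolute values of the Fourier coefficients of a ±1-valued perceptron with d Boolean inputs sum to at most $(\sqrt{8/\pi}+o(1))\,2^{d/2}/\sqrt d$. For even d, majority attains this bound asymptotically. Both statements extend to the $l_p$-norm of the coefficients for each fixed $p\in[1,2)$. For odd d we determine the order of the maximum but not its constant, and we give a perceptron whose spectral norm is at least $5/4-o(1)$ times that of majority. The maximum equals the largest possible ratio of the spectral norm to variation with respect to half-spaces. Symmetric bent functions attain this ratio up to a constant factor, since their variation has exact order $\sqrt d$.

**Keywords.** Perceptron, spectral norm, variation with respect to half-spaces, majority, bent function, inverse Littlewood–Offord problem.

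## 1 Introduction

Kůrková, Savický and Hlaváčková (1998) gave two estimates of the error with which a one-hidden-layer perceptron network approximates a real function f of d Boolean variables. One uses the variation $V(f)$ with respect to half-spaces. The other uses the spectral norm $\|\hat f\|_1$, which is usually easier to compute. They showed that the second estimate can be exponentially worse than the first: a symmetric bent function has spectral norm $2^{d/2}$ and variation at most $d+1$.

We ask how far this example can be improved. The largest value of $\|\hat f\|_1/V(f)$ is the largest spectral norm of a single perceptron, so the question is an extremal problem about linear threshold functions.

Some perceptrons, such as the comparison function, have polynomial spectral norm (Siu & Bruck, 1991). Majority has spectral norm of order $2^{d/2}d^{-1/2}$ (see O'Donnell, 2014, Chapter 5). The best general upper bound known to us follows from Peres' (2004) theorem on noise sensitivity. That theorem bounds the sum of the squared Fourier coefficients of a perceptron above level k by $\mathcal O(k^{-1/2})$ (see also Klivans et al., 2004). Taking $k=d/4$ and applying the Cauchy inequality gives $\mathcal O(2^{d/2}d^{-1/4})$. In related work, Ada et al. (2012) determined the order of the logarithm of the spectral norm of symmetric functions, and Shmalo (2026) bounded the Fourier entropy of threshold functions.

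We close the gap between $d^{-1/2}$ and $d^{-1/4}$. Every perceptron g, with arbitrary real weights, satisfies

$$\|\hat g\|_1\le\left(\sqrt{8/\pi}+o(1)\right)\frac{2^{d/2}}{\sqrt d}.$$

The constant is best possible for even d, where majority attains it. For odd d, majority is not asymptotically extremal. We also lower the estimate of the variation of symmetric bent functions from $d+1$ to the exact order $\sqrt d$. Thus the example of Kůrková et al. is stronger than they showed, and no example improves on it by more than a constant factor.

The proof writes a perceptron as an integral of plane waves. Only waves with nearly flat spectrum contribute appreciably to the spectral norm. Either such waves are rare, or almost all weights are nearly proportional to small odd integers. In the second case the waves combine into functions bounded by 1, and Parseval's identity gives the constant.

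Section 2 introduces the norms (subsection 2.1) and the tools concerning weights (subsection 2.2). Section 3 contains the upper bounds (subsection 3.1) and the examples showing their tightness (subsection 3.2). Section 4 lists what remains open, and section 5 contains the proofs.

## 2 Norms of real-valued Boolean functions

We write the cube as $\{-1,1\}^d$. For $u\in\{0,1\}^d$, let $|u|=\sum_ju_j$ and $\chi_u(x)=\prod_{j:u_j=1}x_j$. Expectations over x and over u are uniform. For a real or complex function f put

$$\hat f(u)=\mathrm E_x f(x)\chi_u(x),\qquad \|\hat f\|_p=\Big(\sum_u|\hat f(u)|^p\Big)^{1/p}.$$

The *spectral norm* of f is $\|\hat f\|_1$.

A *perceptron* is a function $\operatorname{sgn}(w\cdot x+w_0)$ with real weights, where $\operatorname{sgn}0=1$. Let $\mathcal H_d$ be the set of perceptrons. The *variation with respect to half-spaces* of a real function f is

$$V(f)=\min\Big\{\sum_k|a_k|;\ f=\sum_ka_kg_k,\ g_k\in\mathcal H_d\Big\}.$$

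The error estimates of Kůrková et al. (1998) use both norms multiplied by $2^{d/2}$, which does not affect their ratio.

### 2.1 Comparison of variation and spectral norm

By the triangle inequality, and since $V(g)=1$ for $g\in\mathcal H_d$,

$$\max_{f\ne0}\frac{\|\hat f\|_1}{V(f)}=\max_{g\in\mathcal H_d}\|\hat g\|_1. \tag{1}$$

The opposite comparison is elementary, and we record it for completeness. Its proof averages over sign changes of the inputs, as Ardeshir et al. (2023) did for parity and rectified linear units.

**Proposition 2.1** *For every positive integer d,*

$$\max_{f\ne0}\frac{V(f)}{\|\hat f\|_1}=\kappa_d,\qquad\text{where}\quad \kappa_d=\frac{2^{d-1}}{\binom{d-1}{\lfloor(d-1)/2\rfloor}}\sim\sqrt{\frac{\pi d}2}.$$

### 2.2 Plane waves and the structure of weights

For $1\le p\le2$ define

$$N_p(f)=\big(\mathrm E_u|2^{d/2}\hat f(u)|^p\big)^{1/p}=2^{d(1/2-1/p)}\|\hat f\|_p.$$

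By Parseval's identity, $N_p(f)\le N_2(f)=(\mathrm E_x|f|^2)^{1/2}$. The characters are real, so taking the imaginary part commutes with the Fourier transform. In particular, $N_p(\operatorname{Im}f)\le N_p(f)$.

For $\theta\in\mathbb R^d$, call $e_\theta(x)=e^{i\theta\cdot x}$ a *plane wave*. Let $\Omega=\pi/4+(\pi/2)\mathbb Z$.

**Lemma 2.2** *For $1\le p<2$ and $\theta\in\mathbb R^d$,*

$$N_p(e_\theta)\le\exp\Big(-\frac{2-p}{2p}\sum_{j=1}^d\operatorname{dist}(\theta_j,\Omega)^2\Big).$$

To limit the number of scales at which the weights must be examined, we use a theorem of De, Diakonikolas, Feldman and Servedio (2014).

**Theorem 2.3 (De et al.)** *For every $g\in\mathcal H_d$ and $0<\epsilon<1/2$ there is a perceptron that differs from g on at most an $\epsilon$ fraction of the cube and whose weights $w_1,\dots,w_d$ are integers of absolute value at most $\sqrt d\,(1/\epsilon)^{\mathcal O(\log^2(1/\epsilon))}$.*

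Put $L=d^c$, where $c>0$ is a small absolute constant. In expressions $L^{\mathcal O(1)}$ the exponent is absolute and does not depend on c. Only finitely many such expressions occur, and we choose c so that all of them are at most $d^{1/4}$.

For a weight vector w, define its *flat set* and the density of this set by

$$S=\Big\{t\in\mathbb R;\ \sum_{j=1}^d\operatorname{dist}(tw_j,\Omega)^2\le L^2\Big\},\qquad \rho(T)=\frac{\operatorname{meas}(S\cap[0,T])}{T}.$$

The next lemma is an inverse theorem of Littlewood–Offord type (compare Halász, 1977, and Tao & Vu, 2009). Its first step, which separates S into short clusters, follows an idea of Rudelson and Vershynin (2008).

**Lemma 2.4** *Let d be sufficiently large, let $1\le w_j<2^{L-1}$ for all j, and let $T>0$ satisfy $\rho(T)\ge1/(L^2\sqrt d)$. Then there are a set K of at least $d(1-3/L)$ indices, a number $a>0$, positive odd integers $v_j\le L^{\mathcal O(1)}$ and real numbers $\varepsilon_j$, for $j\in K$, such that*

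*(i) $w_j=av_j+\varepsilon_j$ and $T|\varepsilon_j|\le L^{\mathcal O(1)}/\sqrt d$ for every $j\in K$;*

*(ii) $\sum_{j\in K}v_j\varepsilon_j=0$;*

*(iii) $\operatorname{dist}(at,\Omega)\le L^{\mathcal O(1)}/\sqrt d$ for every $t\in S\cap[-T,T]$.*

## 3 Spectral norms of perceptrons

### 3.1 Upper bounds

For $1\le p<2$ let

$$C_p=\frac2{\sqrt\pi}\Big(1-\frac p2\Big)^{-1/(2p)},\qquad\text{so that}\quad C_1=\sqrt{\frac8\pi}.$$

Our main result is the following.

**Theorem 3.1** *There is an absolute constant $c>0$ such that for every fixed $p\in[1,2)$ and every $g\in\mathcal H_d$,*

$$\|\hat g\|_p\le\big(C_p+\mathcal O(d^{-c})\big)\frac{2^{d(1/p-1/2)}}{\sqrt d}.$$

*The implied constant depends only on p.*

Together with (1) and Proposition 2.1, it gives a two-sided comparison of the norms.

**Corollary 3.2** *Uniformly over all real functions f on $\{-1,1\}^d$, as $d\to\infty$,*

$$(1-o(1))\sqrt{\frac{\pi d}8}\;2^{-d/2}\|\hat f\|_1\le V(f)\le(1+o(1))\sqrt{\frac{\pi d}2}\;\|\hat f\|_1.$$

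On the cube, a unit with any monotone activation function taking values in $[-1,1]$ is a convex combination of perceptrons. Hence Theorem 3.1 holds for such units too. Likewise, the left side of Corollary 3.2 is a lower bound on the sum of the absolute output weights of any one-hidden-layer network of such units that computes f.

### 3.2 Extremal examples

Part (i) of the next theorem is a standard computation with majority. Part (ii) shows that majority is not extremal in large odd dimensions.

**Theorem 3.3** *(i) Fix $p\in[1,2)$ and let d tend to infinity through even values. Then $g=\operatorname{sgn}(x_1+\dots+x_d)$ satisfies*

$$\|\hat g\|_p=(C_p+o(1))\frac{2^{d(1/p-1/2)}}{\sqrt d}.$$

*(ii) Let d tend to infinity through odd values. Then majority has spectral norm $(2/\sqrt\pi+o(1))2^{d/2}/\sqrt d$, whereas*

$$g=\operatorname{sgn}\big(2x_1+\dots+2x_{d-2}+3x_{d-1}+3x_d+1\big)$$

*has spectral norm at least $(5/(2\sqrt\pi)-o(1))2^{d/2}/\sqrt d$.*

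So the ratio (1) has order $2^{d/2}/\sqrt d$ for all d, and it is asymptotic to $\sqrt{8/\pi}\;2^{d/2}/\sqrt d$ for even d.

A ±1-valued function f is *bent* if $|\hat f(u)|=2^{-d/2}$ for all u. For even d put

$$\phi_d(x)=\sqrt2\cos\Big(\frac\pi4(x_1+\dots+x_d-1)\Big).$$

The symmetric bent functions are the four functions $\pm\phi_d(\pm x)$ (Savický, 1994). The example of Kůrková et al. is one of them. They turn out to be asymptotically the bent functions that a perceptron predicts best.

**Corollary 3.4** *As d tends to infinity through even values, the maximum of $\mathrm E_xf(x)g(x)$ over bent functions f and perceptrons g is $(1+o(1))\sqrt{8/(\pi d)}$. This value is attained asymptotically by $\phi_d$ and majority. Every bent function satisfies $V(f)\ge(1-o(1))\sqrt{\pi d/8}$.*

The last bound also has the right order. Let $\nu(x)$ be the number of coordinates of x equal to $-1$.

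**Theorem 3.5** *Let $F:\mathbb Z\to[-1,1]$ have period 4, and let $f(x)=F(\nu(x))$. Then $V(f)\le17\sqrt d$. In particular, symmetric bent functions have variation $\Theta(\sqrt d)$ and attain the maximum (1) up to a constant factor.*

## 4 Discussion

We have determined the order of the largest ratio between the two norms used by Kůrková et al. (1998), in each direction. Replacing variation by the spectral norm can lose a factor of order $2^{d/2}/\sqrt d$, and no more. Symmetric bent functions exhibit this loss, and they have the least possible variation among bent functions, up to a constant factor.

Two questions remain open. For odd d, our results place $\sqrt d\,2^{-d/2}\max_g\|\hat g\|_1$ between $5/(2\sqrt\pi)\approx1.410$ and $\sqrt{8/\pi}\approx1.596$, up to $o(1)$. We do not know whether either value is the limit. For even d we prove only asymptotic extremality of majority, and we do not know whether it is the exact maximizer.

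## 5 Proofs

**Proof of Proposition 2.1.**

Let $|u|=r\ge1$ and $q=\lfloor(r-1)/2\rfloor+1$. Let g be the perceptron that equals 1 when at least q of the variables selected by u equal $-1$. Then

$$|\hat g(u)|=2^{1-r}\Big|\sum_{j\ge q}(-1)^j\binom rj\Big|=2^{1-r}\binom{r-1}{q-1}=\frac1{\kappa_r}.$$

Since $\hat g(u)\chi_u(x)=\mathrm E_z\chi_u(z)g(z_1x_1,\dots,z_dx_d)$, we get $V(\chi_u)\le\kappa_r\le\kappa_d$. Also $V(1)=1$. Hence $V(f)\le\kappa_d\|\hat f\|_1$ for all f.

Conversely, let $u=(1,\dots,1)$ and $g\in\mathcal H_d$. After changing signs of inputs, g is monotone. For each j, the number $|\hat g(u)|$ is at most the probability that flipping $x_j$ changes g, which equals $\mathrm E\,x_jg(x)$. Averaging over j gives $|\hat g(u)|\le\mathrm E|\sum_jx_j|/d=1/\kappa_d$. Therefore $V(\chi_u)\ge\kappa_d$. □

**Proof of Lemma 2.2.**

We have

$$\hat e_\theta(u)=\prod_{u_j=0}\cos\theta_j\prod_{u_j=1}i\sin\theta_j. \tag{2}$$

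With $\delta_j=\operatorname{dist}(\theta_j,\Omega)$, this gives

$$N_1(e_\theta)=\prod_j\frac{|\cos\theta_j|+|\sin\theta_j|}{\sqrt2}=\prod_j\cos\delta_j\le e^{-\sum_j\delta_j^2/2}.$$

Now use $N_2(e_\theta)=1$ and Hölder's inequality $N_p^p\le N_1^{2-p}N_2^{2(p-1)}$. □

**Proof of Lemma 2.4.**

Write $\delta_j(t)=\operatorname{dist}(tw_j,\Omega)$ and $\langle s\rangle=\operatorname{dist}(s,(\pi/2)\mathbb Z)$. For $t,t'\in S$,

$$\sum_j\langle(t-t')w_j\rangle^2\le4L^2. \tag{3}$$

*Step 1: a short approximate period.* Group the indices according to the interval $[2^k,2^{k+1})$ containing $w_j$. There are at most L groups. Discard those with fewer than $d/L^2$ members, and let $K_0$ be the set of remaining indices. At most $d/L$ indices are lost.

Let $w_*$ be the largest remaining weight, let J be its group, and put $h=\pi/(4w_*)$. If $t,t'\in S$ and $|t-t'|\le h$, then $\langle(t-t')w_j\rangle\ge|t-t'|w_*/2$ for $j\in J$. By (3),

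$$|t-t'|\le h':=6hL^2/\sqrt d.$$

Also, S does not meet $[-h/2,h/2]$, since there $\delta_j(t)\ge\pi/8$ for all $j\in K_0$. In particular, $h<2T$.

Let P be a maximal subset of $S\cap[-T,T]$ whose points are more than h apart. Every point of $S\cap[-T,T]$ is within h, and hence within $h'$, of P. The set S is symmetric, so comparing measures gives

$$|P|\ge\frac{T}{6hL^4}.$$

Moreover $|P|\ge2$, because opposite points of S are more than $h>2h'$ apart. Thus two points of P have a difference $\tau$ with $h<\tau\le4T/|P|\le24hL^4$. By (3) we can write

$$\tau w_j=\frac\pi2n_j+r_j,\qquad n_j\in\mathbb Z,\qquad |r_j|\le\frac\pi4,\qquad\sum_jr_j^2\le4L^2.$$

For $j\in K_0$ we have $0\le n_j\le13L^4$. For $j\in J$ we have $\tau w_j\ge\pi/8$, so $n_j=0$ for at most $26L^2$ such indices. Hence $J'=\{j\in J;\ n_j\ge1\}$ has at least $d/(2L^2)$ elements.

*Step 2: precision at the scale $1/T$.* For $k\in J'$ and $j\in K_0$ put

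$$\omega_{kj}=n_kw_j-n_jw_k=(n_kr_j-n_jr_k)/\tau.$$

The set $U=P+[0,h]$ lies in $[-T,3T]$ and has measure at least $T/(6L^4)$. Let $t=t'+t''$ with $t'\in P$ and $t''\in[0,h]$. Use the first expression for $\omega_{kj}$ with $t'$ and the second with $t''$. Since $2\Omega\subset(\pi/2)\mathbb Z$ and $t''<\tau$,

$$\langle2t\omega_{kj}\rangle\le26L^4\big(\delta_k(t')+\delta_j(t')+|r_k|+|r_j|\big).$$

Consequently,

$$\sum_{k\in J'}\sum_{j\in K_0}\langle2t\omega_{kj}\rangle^2\le L^{\mathcal O(1)}d\qquad(t\in U). \tag{4}$$

For $\omega\ne0$ and $s>0$, the set of $t\in[-T,3T]$ with $\langle2t\omega\rangle\le s$ is covered by at most $16T|\omega|/\pi+2$ intervals of length $s/|\omega|$. Its measure is therefore at most $8Ts/\min(1,T|\omega|)$. For $s=\min(1,T|\omega|)/(96L^4)$, this is at most half the measure of U. So the mean of $\langle2t\omega\rangle^2$ over U is at least $s^2/2$.

Averaging (4) over U now gives

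$$\sum_{k\in J'}\sum_{j\in K_0}\min(1,T|\omega_{kj}|)^2\le L^{\mathcal O(1)}d.$$

For some $k\in J'$ the inner sum is at most $L^{\mathcal O(1)}$. Fix this k and put $a_0=w_k/n_k$. By Markov's inequality, after discarding at most $d/L$ further indices we have

$$T|w_j-a_0n_j|\le L^{\mathcal O(1)}/\sqrt d. \tag{5}$$

*Step 3: normalization and parity.* There are at most $14L^4$ possible values of $n_j$. Discard the indices whose value occurs fewer than $d/(14L^5)$ times among those remaining. This leaves a set K of at least $d(1-3/L)$ indices.

The numbers $n_j$, $j\in K$, are not all zero, since otherwise (5) would make $S\cap[-T,T]$ empty. Divide them by their greatest common divisor D to obtain $v_j$, and put

$$a=\frac{\sum_{j\in K}v_jw_j}{\sum_{j\in K}v_j^2}>0,\qquad\varepsilon_j=w_j-av_j.$$

This gives (ii). Since $\sum v_j\le\sum v_j^2$, we have $|a-Da_0|\le\max_{j\in K}|w_j-a_0n_j|$. So (5) gives (i).

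Let $t\in S\cap[-T,T]$. Each value of $v_j$ occurs at least $d/(14L^5)$ times, so it occurs at an index with $\delta_j(t)\le L^{\mathcal O(1)}/\sqrt d$. By (i),

$$\operatorname{dist}(atv_j,\Omega)\le L^{\mathcal O(1)}/\sqrt d\qquad\text{for every }j\in K. \tag{6}$$

There are integers $b_j$ with $\sum b_jv_j=1$ and $\sum|b_j|\le L^{\mathcal O(1)}$. Indeed, the $v_j$ generate the integers modulo $v_*=\max v_j$. So a sum of at most $v_*$ of them, with repetitions, is congruent to 1, and we subtract the appropriate multiple of $v_*$.

By (6), the number $at$ is therefore within $L^{\mathcal O(1)}/\sqrt d$ of $m\pi/4$ for some integer m. Applying (6) again, $\operatorname{dist}(mv_j\pi/4,\Omega)<\pi/4$, so $mv_j$ is odd for every $j\in K$. Hence m is odd, which proves (iii). As at least one such t exists, all the $v_j$ are odd. □

**Proof of Theorem 3.1.**

We may assume that d is large in terms of p. We must show that $N_p(g)\le(C_p+\mathcal O(1/L))/\sqrt d$. The letter $\eta$ denotes a quantity $L^{\mathcal O(1)}/\sqrt d$, which may change from line to line.

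*Step 1: bounded weights.* Apply Theorem 2.3 with $\epsilon=d^{-2}$. Replacing g by the resulting perceptron changes $N_p$ by at most $2/d$.

Change signs of inputs to make the weights nonnegative. Choose the bias to be a half-integer of absolute value at most $\sum_jw_j+1/2$. Then multiply the affine form by $4d$ and add $\sum_jx_j$, which does not change its sign. We may thus assume that $g=\operatorname{sgn}\ell$, where $\ell(x)=w\cdot x+w_0$ and

$$1\le w_j\le W,\qquad1\le|\ell(x)|\le W,\qquad\ln W=\mathcal O(\ln^3d).$$

Let S be the flat set of w. By Lemma 2.2,

$$N_p(\sin t\ell)\le1\ \text{ for all }t,\qquad N_p(\sin t\ell)\le d^{-2}\ \text{ for }t\notin S. \tag{7}$$

*Step 2: choice of a scale.* Define the Fejér means

$$G_T=\frac2\pi\int_0^T\Big(1-\frac tT\Big)\frac{\sin t\ell}{t}\,dt.$$

Then $G_T=\psi(T\ell)$, where $\psi$ is odd and $\psi'(s)=\frac2\pi(1-\cos s)/s^2$. Hence $|\psi(s)|\le|s|$ and $|\operatorname{sgn}s-\psi(s)|\le2/|s|$. With $T_0=1/(dW)$ and $T_1=d$, we get $|G_{T_0}|\le1/d$ and $|g-G_{T_1}|\le2/d$ pointwise.

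By (7),

$$N_p\Big(\frac{\partial G_T}{\partial T}\Big)=N_p\Big(\frac2{\pi T^2}\int_0^T\sin t\ell\,dt\Big)\le\frac{\rho(T)+d^{-2}}T.$$

Let T be the largest number in $[T_0,T_1]$ with $\rho(T)\ge1/(L^2\sqrt d)$, or let $T=T_0$ if there is none. Integrating from T to $T_1$ and using $\ln(T_1/T_0)\le L$, we obtain

$$N_p(g-G_T)=\mathcal O\big(1/(L\sqrt d)\big). \tag{8}$$

If there is no such number, we are done. Otherwise take $K,a,v,\varepsilon$ from Lemma 2.4. Extend v by zeros outside K, and let $\|v\|$ be its Euclidean norm. Since the $v_j$ with $j\in K$ are odd,

$$\sqrt{d(1-3/L)}\le\|v\|\le L^{\mathcal O(1)}\sqrt d. \tag{9}$$

Parts (i) and (ii) of the lemma give $a=v\cdot w/\|v\|^2\le W$. By part (iii), there is B with $L\le B\le L^{\mathcal O(1)}$ such that $\operatorname{dist}(at,\Omega)\le B/\|v\|$ on $S\cap[-T,T]$.

*Step 3: grouping the waves.* Write

$$G_T=\frac1\pi\int_{\mathbb R}\Big(1-\frac{|t|}T\Big)_+\frac{\sin t\ell}t\,dt.$$

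By (7), the part of this integral with $\operatorname{dist}(at,\Omega)>B/\|v\|$ has $N_p$-norm at most

$$\int_0^T\min(d^{-2},tW)\frac{dt}t=\mathcal O(1/d).$$

Call the remaining part $G^*$. The integrand is even in t, and $\Omega=\pm\pi/4+\pi\mathbb Z$. Therefore

$$G^*=\frac2{\pi\|v\|}\int_{-B}^B\frac{\operatorname{Im}f_b}{\sin\alpha}\,db,\qquad f_b=\sum_{m\in\mathbb Z}\lambda_me^{it_m\ell}, \tag{10}$$

where

$$\alpha=\frac\pi4+\frac b{\|v\|},\qquad t_m=\frac{\alpha+\pi m}a,\qquad\lambda_m=\Big(1-\frac{|t_m|}T\Big)_+\frac{\sin\alpha}{\alpha+\pi m}.$$

Only terms with $|t_m|<T$ occur, and $\sum_m|\lambda_m|=\mathcal O(\ln(2+aT))\le L$.

We claim that $|f_b|\le1$. Let $Q(\xi)=\exp(i\alpha(2\lfloor\xi/2\rfloor+1))$. The function $e^{-i\alpha\xi}Q(\xi)$ has period 2, and its Fourier coefficient at $e^{i\pi m\xi}$ is

$$\frac12\int_0^2e^{i\alpha(1-\xi)}e^{-i\pi m\xi}\,d\xi=\frac{\sin\alpha}{\alpha+\pi m}.$$

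Convolve Q with the Fejér probability density whose characteristic function is $(1-|s|/(aT))_+$. The result is $\sum_m\lambda_me^{i(\alpha+\pi m)\xi}$, and its modulus is at most 1 because $|Q|=1$. Taking $\xi=\ell(x)/a$ proves the claim.

*Step 4: a family of Parseval identities.* For $|b|\le B$ and $|\gamma|\le2B$ put

$$F_{b,\gamma}(x)=e^{i(\gamma-b)v\cdot x/\|v\|}f_b(x).$$

Thus $F_{b,b}=f_b$ and $|F_{b,\gamma}|\le1$. The m-th term of $F_{b,\gamma}$ is $\lambda_me^{it_mw_0}e_\theta$. Here $\theta_j=t_mw_j$ for $j\notin K$, and for $j\in K$

$$\theta_j=\Big(\frac\pi4+\pi m\Big)v_j+\zeta_j,\qquad\zeta_j=\frac{\gamma v_j}{\|v\|}+t_m\varepsilon_j,\qquad|\zeta_j|\le\eta.$$

In a product of two such waves, every frequency with $j\in K$ is within $2\eta$ of an odd multiple of $\pi/2$. By (2), the mean of the product has modulus at most $2\eta$. Summing over pairs of terms gives $|\mathrm E_xF_{b,\gamma}^2|\le\eta$, and so

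$$\mathrm E_x(\operatorname{Im}F_{b,\gamma})^2=\tfrac12\mathrm E_x|F_{b,\gamma}|^2-\tfrac12\operatorname{Re}\mathrm E_xF_{b,\gamma}^2\le\tfrac12+\eta. \tag{11}$$

For $j\in K$ let $\sigma_j=(2u_j-1)\tan(\pi v_j/4)$. For uniform u these are independent uniform signs. Put

$$y=y(u)=\frac1{\|v\|}\sum_{j\in K}\sigma_jv_j.$$

By (2) and the addition formulas, $\hat e_\theta(u)$ is a number independent of $\gamma$, multiplied by

$$\prod_{j\in K}(\cos\zeta_j+\sigma_j\sin\zeta_j)=\exp\sum_{j\in K}\big(\sigma_j\zeta_j-\zeta_j^2+\mathcal O(|\zeta_j|^3)\big).$$

Here $\sum|\zeta_j|^3\le\eta$, and Lemma 2.4(ii) gives $\sum\zeta_j^2=\gamma^2+t_m^2\sum\varepsilon_j^2$. So each coefficient of each term equals its value at $\gamma=0$ multiplied by $\exp(\gamma y-\gamma^2+\mathcal O(\eta))$. The main factor $e^{\gamma y-\gamma^2}$ is real and does not depend on m.

Put $H_b(u)=2^{d/2}\operatorname{Im}\hat F_{b,0}(u)$. Summing the errors, with $N_2(e_\theta)=1$ and $\sum|\lambda_m|\le L$, we obtain

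$$\Big(\mathrm E_u\big|2^{d/2}\operatorname{Im}\hat F_{b,\gamma}(u)-e^{\gamma y-\gamma^2}H_b(u)\big|^2\Big)^{1/2}\le\eta. \tag{12}$$

Take $\gamma=s/2$. Then (11), (12) and Parseval's identity give

$$\mathrm E_u\,e^{sy}H_b^2\le\big(\tfrac12+\eta\big)e^{s^2/2}\qquad(|s|\le4B). \tag{13}$$

Next take $\gamma=b$ in (12), and use $1/\sin\alpha=\sqrt2+\mathcal O(\eta)$ in (10). This yields

$$N_p(G^*)\le\frac{2\sqrt2}{\pi\|v\|}\Big((\mathrm E_u|Y|^p)^{1/p}+\eta\Big),\qquad Y=\int_{-B}^Be^{by-b^2}H_b\,db. \tag{14}$$

*Step 5: the constant.* If $|y|>4B$ and $|b|\le B$, then $e^{by-b^2}\le e^{-B^2}e^{2B|y|-4B^2}$. By (13) with $s=\pm4B$, the restriction of Y to $|y|>4B$ has $L^2$-norm at most $4Be^{-B^2}\le\eta$. Let $Y_0$ equal Y where $|y|\le4B$, and 0 elsewhere.

Since $\int_{\mathbb R}e^{by-b^2}db=\sqrt\pi\,e^{y^2/4}$, the Cauchy inequality gives

$$Y^2e^{-(2-p)y^2/4}\le\sqrt\pi\,e^{(p-1)y^2/4}\int_{-B}^Be^{by-b^2}H_b^2\,db.$$

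Let $\xi$ be a centered normal variable of variance $(p-1)/2$, with $\xi=0$ if $p=1$. Then $\mathrm E\,e^{\xi y}=e^{(p-1)y^2/4}$. For $|y|\le4B$, the law of $\xi$ tilted by $e^{\xi y}$ is normal, with mean of absolute value at most $2B$ and variance at most $1/2$. Hence

$$e^{(p-1)y^2/4}\le(1+\eta)\,\mathrm E_\xi\big[e^{\xi y}\mathbf 1_{|\xi|\le3B}\big]\qquad(|y|\le4B).$$

Let Z be standard normal, and put $M_p=\mathrm E\,e^{pZ^2/4}=(1-p/2)^{-1/2}$. Apply (13) with $s=\xi+b$, and write $e^{s^2/2}=\mathrm E\,e^{sZ}$. We get

$$\mathrm E_u\,Y_0^2e^{-(2-p)y^2/4}\le(1+\eta)\frac{\sqrt\pi}2\,\mathrm E_Z\mathrm E_\xi\int_{\mathbb R}e^{(\xi+b)Z-b^2}db=(1+\eta)\frac\pi2M_p.$$

Moreover, $\mathrm E_ue^{sy}\le e^{s^2/2}$ for all real s. As $e^{py^2/4}$ is a mixture of exponentials $e^{sy}$, it follows that $\mathrm E_ue^{py^2/4}\le M_p$. By Hölder's inequality,

$$\mathrm E_u|Y_0|^p\le\big(\mathrm E_uY_0^2e^{-(2-p)y^2/4}\big)^{p/2}\big(\mathrm E_ue^{py^2/4}\big)^{1-p/2}\le(1+\eta)\Big(\frac\pi2\Big)^{p/2}M_p.$$

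Substituting in (14), we find

$$N_p(G^*)\le\frac{(2/\sqrt\pi)M_p^{1/p}+\mathcal O(\eta)}{\|v\|}=\frac{C_p+\mathcal O(\eta)}{\|v\|}.$$

Together with (8), (9) and $N_p(G_T-G^*)=\mathcal O(1/d)$, this proves the theorem. □

**Proof of Theorem 3.3.**

Let $d=r+k$ with k fixed, and consider

$$g(x,z)=\operatorname{sgn}(x_1+\dots+x_r-q(z)),\qquad z\in\{-1,1\}^k,$$

where q is a fixed integer-valued function with $q\equiv r+1\pmod2$. For odd m we have $\operatorname{sgn}m=\frac2\pi\int_0^{\pi/2}\frac{\sin m\alpha}{\sin\alpha}\,d\alpha$. Put $h_{u'}(\alpha)=\mathrm E_z\chi_{u'}(z)e^{-i\alpha q(z)}$. By (2),

$$\hat g(u,u')=\frac2\pi\int_0^{\pi/2}\operatorname{Im}\big(i^{|u|}h_{u'}(\alpha)\big)\sin^{|u|-1}\alpha\,\cos^{r-|u|}\alpha\,d\alpha. \tag{15}$$

Let $r\to\infty$ with $y=(2|u|-r)/\sqrt r$ convergent, and substitute $\alpha=\pi/4+b/\sqrt r$. Then $2^{r/2}\sin^{|u|-1}\alpha\cos^{r-|u|}\alpha$ converges pointwise to $\sqrt2\,e^{by-b^2}$. These functions of b are log-concave, so they also converge in $L^1$. Thus, uniformly for bounded y,

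$$\sqrt r\,2^{r/2}\hat g(u,u')=\sqrt{8/\pi}\;e^{y^2/4}\operatorname{Im}\big(i^{|u|}h_{u'}(\pi/4)\big)+o(1).$$

For uniform u, the variable y is asymptotically standard normal and asymptotically independent of the parity of $|u|$. Restricting to a bounded range of y and then enlarging the range gives

$$\liminf d^{p/2}N_p(g)^p\ge\Big(\frac8\pi\Big)^{p/2}\frac{2^{kp/2-k-1}}{\sqrt{1-p/2}}\sum_{u'}\Big(|\operatorname{Re}h_{u'}(\tfrac\pi4)|^p+|\operatorname{Im}h_{u'}(\tfrac\pi4)|^p\Big). \tag{16}$$

For (i), take $k=0$ and $q=-1$. The right side of (16) is $C_p^p$, and Theorem 3.1 gives the matching upper bound.

For (ii), majority of an odd number of variables is an odd function, so its coefficients vanish on even levels. Fixing one variable to 1 therefore preserves the list of its nonzero coefficients. The assertion about majority follows from (i) in dimension $d-1$.

For the second perceptron, take $k=2$. At $z=(-1,-1),(1,-1),(-1,1),(1,1)$, the values of q are $2,0,0,-4$, and those of $e^{-i\pi q/4}$ are $-i,1,1,-1$. The four numbers $h_{u'}(\pi/4)$ are

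$$\frac{1-i}4,\qquad\frac{-1+i}4,\qquad\frac{-1+i}4,\qquad\frac{-3-i}4.$$

For $p=1$, the sum in (16) is $5/2$, and the right side is $5/(2\sqrt\pi)$. □

**Proof of Corollary 3.4.**

For bent f, Parseval's identity gives $|\mathrm E\,fg|\le2^{-d/2}\|\hat g\|_1$, and Theorem 3.1 applies. The bound on $V(f)$ is Corollary 3.2 with $\|\hat f\|_1=2^{d/2}$.

Since $\phi_d(x)=2^{-d/2}\operatorname{Re}\big((1-i)\prod_j(1+ix_j)\big)$, we have $\hat\phi_d(u)=2^{-d/2}(-1)^{\lfloor|u|/2\rfloor}$. Let g be majority. By (15) with $k=0$ and $q=-1$, the sign of $\hat g(u)$ is that of $\sin(\pi|u|/2+\alpha)$ on $(0,\pi/2)$, namely $(-1)^{\lfloor|u|/2\rfloor}$. Hence $\mathrm E\,\phi_dg=2^{-d/2}\|\hat g\|_1$, and Theorem 3.3(i) completes the proof. □

**Proof of Theorem 3.5.**

Write $\operatorname{sinc}z=(\sin z)/z$. Let $\mu$ be the probability density proportional to $\operatorname{sinc}^4(\xi/4)$. It has mean 0 and variance 12, and its characteristic function $\varphi$ vanishes outside $[-1,1]$.

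For $b\in\{0,1\}$, give each $\xi\in b+4\mathbb Z$ the mass $4\mu(\xi)$. By the Poisson summation formula, this defines a probability distribution $P_b$ whose characteristic function equals $\varphi(t)$ for $|t|\le\pi/2-1$. In particular, $P_b$ has mean 0 and variance 12.

Choose independent random integers $\xi_j(1)$ with law $P_0$ and $\xi_j(-1)$ with law $P_1$, and put $R(x)=\sum_j\xi_j(x_j)$. Every realization of R is an affine function on the cube with $R(x)\equiv\nu(x)\pmod4$.

Let $M=4\sqrt d$ and $\Lambda(s)=\operatorname{sinc}^2(s/M)$. The function $\Lambda$ is a mixture of exponentials $e^{its}$ with $|t|\le2/M<\pi/2-1$. For these t we have $\mathrm E\,e^{itR(x)}=\varphi(t)^d$. Therefore $A=\mathrm E\,\Lambda(R(x))$ does not depend on x. Since $\operatorname{sinc}^2z\ge1-z^2/3$,

$$A\ge1-\frac{12d}{3M^2}=\frac34.$$

By the periodicity of F,

$$Af(x)=\sum_{s\in\mathbb Z}F(s)\Lambda(s)\Pr[R(x)=s].$$

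The indicator of $R(x)=s$ is half the difference of two perceptrons. So $x\mapsto\Pr[R(x)=s]$ has variation at most 1. Poisson summation gives $\sum_s\Lambda(s)=\pi M$, and hence

$$V(f)\le\frac{\pi M}A\le\frac{16\pi}3\sqrt d<17\sqrt d.$$

The statements about symmetric bent functions now follow from Corollary 3.4, Theorem 3.1 and (1). □
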